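# SCALING LAWS FOR MUON-TRAINED FOURIER-FEATURE PINNS ON SEMILINEAR PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Physics-informed neural networks (PINNs) trained with Muon have been observed to follow power laws in width and compute, even on nonlinear equations. We prove power-law upper bounds for the training iterates themselves. They cover linear equations and a class of semilinear parabolic equations with data of any size, including viscous Burgers, Allen–Cahn and two-dimensional Navier–Stokes. For the nonlinear equations, the initial condition is penalized in $H^1$, and boundary and incompressibility constraints are imposed exactly.

Suppose that the solution is sufficiently regular, that the network has weighted Fourier inputs and large width $m$, and that Muon runs for $T$ steps on the population loss with momentum and weight decay. A centered tanh network of any fixed depth, with hidden learning rates of order $m^{-1/2}$, reaches loss $O(T^{-1}+m^{-\tau})$ with probability $1-\delta$, for any fixed $\tau<1$ and $\delta>0$. A network with one bilinear gated layer and width-independent learning rates reaches $O(T^{-1}+m^{-2(s-q)/n})$ for a $C^s$ solution of an order-$q$ problem in $n$ variables. The key step is that these nonconvex losses are star-convex on each sublevel set, once finitely many centers are allowed.

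## 1 INTRODUCTION

A PINN solves a differential equation by minimizing its residual over the weights of a network (Raissi et al., 2019). The approximation and statistical errors of this method are well understood, for elliptic equations (Lu et al., 2022) as well as for fluid flow (De Ryck et al., 2024). Such estimates concern a global minimizer, or assume that training has already made the loss small.

The paper *Unveiling Scaling Laws of PINNs under Non-Euclidean Geometry*, cited below as [USL], argues that the optimizer is the missing piece. It rescales Muon (Jordan et al., 2024) layer by layer and fits a power law in compute on the Burgers, Allen–Cahn, Navier–Stokes and wave equations. Its theorems address approximation under a norm constraint and bound the gradient by $O(\sqrt m)$. Neither implies that training succeeds. Three of the four equations are nonlinear, so their losses are nonconvex even before a network is introduced. This leaves a basic question:

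*Does Muon provably solve these nonlinear equations, in a number of steps that does not grow with the width?*

We show that it does for the two architectures in Table 1. We need no small data, warm start, time marching or injected noise. Section 3 lists the differences from the experimental configuration of [USL].

| Network | Hidden learning rate | Weight decay | Solution | Loss |
|---|---|---|---|---|
| tanh, any depth | $\propto m^{-1/2}$ | toward initialization | $H^a$, $a>q+n/2$ | $T^{-1}+m^{-\tau}$, $\tau<1$ |
| tanh, any depth | $\propto m^{-1/2}$ | none | $H^a$, $a>q+n/2$ | $T^{-1/3}$ if $m\ge T^C$ |
| one gated layer | independent of $m$ | toward zero | $C^s$, $s>\max(q,2q-n)$ | $T^{-1}+m^{-2(s-q)/n}$ |

Table 1: Upper bounds for the problems of Definition 1, with a suitable Fourier embedding. Constants do not depend on $m$ or $T$.

### 1.1 RELATED WORKS

**Convergence of PINN Training.** For linear equations, global convergence of wide networks is proved by Gao et al. (2023), Jiang et al. (2023) and Lyu (2026). Riedl et al. (2026) treat second-order methods in the overparameterized limit. For nonlinear equations, Bonfanti et al. (2024) show that the tangent kernel of the residual does not stay constant, even at infinite width. In function space, Lemoine & Münch (2021) prove convergence of a damped Newton method for a least-squares formulation of Navier–Stokes. We borrow their use of the Newton direction as a descent direction.

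**Theory of Muon.** With weight decay, Muon is a Frank–Wolfe method on a spectral-norm ball (Pethick et al., 2025; see also Chen et al., 2025). Kovalev (2025) gives rates when star-convexity is assumed. Our descent lemma adapts these arguments and that of Jaggi (2013). Other results give training-loss guarantees on a finite data set (Roy & Chakraborty, 2026), scaling laws for associative memories (Li et al., 2026), and a separation from SGD for finding stationary points (Tao et al., 2026). Xu et al. (2026) find that smoothness in this geometry can grow like $\sqrt m$. We know of no earlier width-uniform global rate for Muon on a nonlinear PDE.

**Wide Networks and Function Spaces.** Our tanh network is trained in the lazy regime of Chizat et al. (2019). Its Hessian bound extends the sup-norm method of Liu et al. (2020) to input derivatives. Our treatment of the gated network follows the classical link between Schatten and Besov norms (Peller, 2003; Janson & Peetre, 1988). The Frobenius lower bound is in the spirit of Wojtowytsch & E (2020) and Na & Yang (2025).

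### 1.2 CONTRIBUTION

- We prove global, finite-width rates for Muon on the problems of Definition 1 (Theorems 1 and 2). With weight decay, the analysis allows momentum, approximate orthogonalization and gradient errors.
- We show that these losses are star-convex with finitely many centers on each sublevel set (Theorem 3). This statement does not involve the network or the optimizer.
- For the gated network on a linear second-order example, we show that the width exponent is sharp. At low regularity, updates of bounded Frobenius norm cannot match Muon's exponent in $T$ (Theorem 4).

**Notations.** The torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ carries its uniform probability measure. For $k\in\mathbb Z^n$ let $|k|=\max_i|k_i|$, $\langle k\rangle=1+|k|$ and $e_k(x)=\cos(k\cdot x)+\sin(k\cdot x)$. The $e_k$ form an orthonormal basis, and $\|g\|_{H^r}^2=\sum_k\langle k\rangle^{2r}\langle g,e_k\rangle^2$. We write $C^s$ for the Hölder space.

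For a tuple of matrices, $\|\cdot\|$ is the largest spectral norm. Its dual $\|\cdot\|_*$ is the sum of the nuclear norms. Constants $C,c$ may depend on the equation, its data and the fixed parameters $a,K,\beta,s,\tau,\delta$ below, but not on $m,T,B,v,\zeta$.

## 2 OVERVIEW OF THE PHYSICS-INFORMED PROBLEM

Place the space-time domain inside $\mathbb T^n$ and fix an integer $q\ge1$. A network output $g\in H^q(\mathbb T^n)$ gives a candidate solution $u=\iota g$ in a separable Hilbert space $E$. The bounded linear map $\iota$ restricts to the domain and builds in any exact constraints. We assume that its range is dense. For systems we use one copy of the network per component. All network estimates apply componentwise, so we keep scalar notation.

A map $\mathcal R:E\to Y$ into a Hilbert space collects the residuals, and
$$L(u)=\tfrac12\|\mathcal R(u)\|_Y^2 .$$

**Definition 1.** The problem is *admissible* if either $\mathcal R$ is continuous and affine with a zero $u^*$, or the following hold.

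- **(A1)** $\mathcal R(u)=\mathcal Au+\mathcal N(\mathcal Ku)$, where $\mathcal A:E\to Y$ is a linear isomorphism, $\mathcal K$ is a compact linear map into a Banach space $Z$, and $\mathcal N\in C^1(Z;Y)$.
- **(A2)** $D\mathcal R(u)$ is injective for every $u\in E$.
- **(A3)** The sublevel sets of $L$ are bounded in $E$.
- **(A4)** For $u$ in a bounded set and $\|g\|_{H^q}\le1$, we have $\|(D\mathcal R(u+\iota g)-D\mathcal R(u))\iota\|_{H^q\to Y}\le C\|g\|_{H^q}$.

In the second case there is a unique solution $u^*$ (Theorem 3). Our nonlinear examples have the loss
$$L(u)=\tfrac12\|\partial_tu-\nu\Delta u+N(u)-f\|^2_{L^2((0,1)\times\Omega)}+\tfrac\lambda2\|u(0)-u_0\|^2_{H^1(\Omega)},\tag{1}$$
with arbitrary $\nu,\lambda>0$, $f\in L^2$ and $u_0\in H^1$. Here $n=d+1$, where $d=\dim\Omega$.

**Burgers equation.** Take $\Omega=(-1,1)$, $N(u)=uu_x$ and $u_0\in H_0^1$. The ansatz $\iota g=(1-x^2)g$ imposes the Dirichlet condition, and $q=2$.

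**Allen–Cahn equation.** Take $\Omega=\mathbb T^d$ with $d\le3$, $N(u)=c(u^3-u)$ with $c>0$, and $q=2$.

**Navier–Stokes equations.** Take $\Omega=\mathbb T^d$ and $N(u)=\operatorname{div}\Psi(u)$, and add an unknown pressure gradient to the residual. All fields have zero spatial mean, and $u_0$ is divergence-free. The network outputs a pressure and a stream function (a vector potential if $d=3$), so $q=3$.

For $d=2$ we take $\Psi(u)=u\otimes u$, which includes Kolmogorov flow. For $d=3$ we take a smooth, compactly supported $\Psi$ equal to $u\otimes u$ on a ball. This recovers the true solution whenever that solution exists in $E$ and takes values in the ball.

**General semilinear diffusion.** Take $\Omega=\mathbb T^d$ for any $d$, and let $N$ be a $C^2$ function of $(u,\nabla u)$ with bounded first and second derivatives. Take $q\ge\max(2,1+n/4)$.

**Wave and Poisson equations.** With their usual $L^2$ interior, initial and boundary penalties on a box, these are affine problems on $E=H^2(\mathbb T^n)$. We assume that they have an $H^2$ solution.

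**Proposition 1.** *All these problems are admissible.*

### 2.1 SCALABILITY ISSUE

Conditions (A1) and (A2) rule out spurious critical points in function space. That is not enough for training. The Newton direction depends on the current iterate and can be as rough as the residual, so a network may need an enormous change of weights to follow it. Weight decay also confines the weights to a ball, whose boundary could trap the iterates. We need a single bounded set of network functions that supplies a descent direction at every iterate and every width.

## 3 METHODOLOGY

**Embedding.** Let $\kappa$ be the largest integer with $(2\kappa+1)^n\le m$. Following the power-law features of Tancik et al. (2020), put
$$\phi(x)=\big(\langle k\rangle^{-a}e_k(x)\big)_{|k|\le\kappa},\qquad h_0=\sqrt m\,\phi ,$$
padded with zeros to length $m$. We always have $a>n/2$, so $h_0$ has RMS norm of order one.

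Both networks are written in terms of a tuple of matrices $w$, initially zero, and a scale $B\ge1$.

**Tanh network.** For $1\le\ell\le K$ let $z_\ell=W_\ell h_{\ell-1}$ and $h_\ell=\tanh z_\ell$, and put $F_W=W_{K+1}h_K$. The matrices are $m\times m$, except that the last is $1\times m$. Let $W^0$ have independent $N(0,1/m)$ entries. Set
$$W=W^0+Bm^{-1/2}w,\qquad g_w=F_W-F_{W^0}.$$

**Gated network.** This is a bilinear gated unit (see Shazeer, 2020) with a skip connection and a fixed averaging output layer:
$$g_w=\tfrac1m\mathbf 1^\top\big[(h_0+Uh_0)\odot Vh_0\big]=\phi^\top(I+U)^\top V\phi,\qquad U=\tfrac15w_1,\quad V=Bw_2 .$$
Its outputs are trigonometric polynomials.

Write $\mathcal L(w)=L(\iota g_w)$. Every block of $w$ is trained.

---

**Algorithm 1** Muon with weight decay

**Require:** momentum $\beta\in[0,1)$ and an integer $t_0\ge3$. Set $w^{(0)}=0$ and $M_{-1}=0$.

For $t=0,1,2,\dots$:

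1. Obtain $G_t$ with $\|G_t-\nabla\mathcal L(w^{(t)})\|_*\le\zeta$.
2. Set $M_t=\beta M_{t-1}+(1-\beta)G_t$ and $\tilde G_t=(1-\beta)G_t+\beta M_t$.
3. Compute $O_t$ with $\|O_t\|\le1$ and $\langle\tilde G_t,O_t\rangle\ge\frac12\|\tilde G_t\|_*$.
4. Set $w^{(t+1)}=(1-\gamma_t)w^{(t)}-\gamma_tO_t$, where $\gamma_t=2/(t+t_0)$.

---

The blockwise matrix sign satisfies line 3, and so does a Newton–Schulz approximation (Section 4.2). For $T\ge1$ we write $u_T=\iota g_{w^{(T)}}$.

**Difference with Scaled MUON.** The momentum rule and the normalization of the tanh output layer are those of [USL]. Our first trainable matrix has an $m$-dimensional input, so we treat it as a hidden matrix. The gated network has width-independent learning rates, as in [USL], and is never approximated by its linearization. For the tanh network, the hidden learning rates are smaller by a factor $\sqrt m$.

The experiments in [USL] also use PirateNets, random Fourier features, $L^2$ penalties and a different schedule. We make no claim about that exact configuration.

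## 4 SCALING LAWS

Both theorems compare training with an arbitrary reference function $v$ in a space $\mathcal X$. For a regular solution one takes $\iota v=u^*$. The common hypothesis is
$$\|\iota v-u^*\|_E+\zeta\le C_0^{-1},\qquad B\ge C_0(1+\|v\|_{\mathcal X}),\qquad t_0=\lceil C_0B^2\rceil,\qquad m\ge B^{C_0}.\tag{2}$$
In particular, $B$ and the schedule $\gamma_t$ are chosen once for all large widths.

**Theorem 1** (Tanh Networks of Any Depth). *Consider an admissible problem. Let $K\ge1$, $a>q+n/2$, $\mathcal X=H^a$ and $\tau,\delta\in(0,1)$. There are $C_0,C$ such that, under (2), the following hold with probability at least $1-\delta$.*

*(a) For every $T\ge1$, Algorithm 1 satisfies*
$$L(u_T)\le C\Big(\frac{B^2}{T}+m^{-\tau}+\|\iota v-u^*\|_E^2+\zeta\Big).$$

*(b) Suppose that $\iota v=u^*$ and $\zeta=0$. Use the exact matrix sign, and replace line 4 by $w^{(t+1)}=w^{(t)}-T^{-2/3}O_t$, which has no weight decay. Then $L(u_T)\le C_BT^{-1/3}$ whenever $T\ge C_B$ and $m\ge T^C$. Here $C_B$ may also depend on $B$.*

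**Theorem 2** (Gated Networks at Width-Independent Learning Rates). *Consider an admissible problem. Let $a\ge q$, $q<2a-n<s$ and $\mathcal X=C^s$. There are $C_0,C$ such that, under (2), Algorithm 1 satisfies for every $T\ge1$*
$$L(u_T)\le C\Big(\frac{B^2}{T}+B^2m^{-2(s-q)/n}+\|\iota v-u^*\|_E^2+\zeta\Big).$$

**Remark 1.** Under (A1)–(A4), the same bounds hold for the solution error $\|u_T-u^*\|_E^2$, by Theorem 3. The constants come partly from compactness. We do not estimate their dependence on viscosity or dimension.

### 4.1 CONSTRUCTING THE COMPUTE LAW

As in [USL], let the compute $\mathsf C$ be the number of parameters times the number of steps, so $\mathsf C\asymp m^2T$. Suppose that $\iota v=u^*$ and $\zeta=0$, and fix $B$. Balancing the two remaining terms gives
$$L=O\big(\mathsf C^{-\tau/(2+\tau)}\big)\ \text{ for tanh},\qquad L=O\big(\mathsf C^{-(s-q)/(s-q+n)}\big)\ \text{ for the gated network}.$$
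These upper bounds have the form fitted in [USL], with zero irreducible error. If the solution is smooth on the closed space-time domain, the exponents can be taken arbitrarily close to $1/3$ and $1$.

Since $\iota$ has dense range, every admissible problem can also be solved to any accuracy: choose $v$, then $B$, then $m$ and $T$. This case includes the Allen–Cahn datum of [USL], whose periodic extension has a kink.

### 4.2 COST OF ONE STEP

**Orthogonalization.** Scale a nonzero block $X$ to unit Frobenius norm and iterate $X\leftarrow\frac12(3X-XX^\top X)$. Singular values do not decrease and stay in $[0,1]$. Those below $3/4$ grow by a factor of at least $39/32$. After $O(\log m)$ iterations, all that began above $1/(4m)$ are at least $3/4$. The others carried at most a quarter of the nuclear norm. Line 3 therefore holds, with constant $9/16$.

**Collocation.** In our examples, suppose that the data are bounded, including $\nabla u_0$ in (1). When the initial matrices have bounded norms, each entry of a single-point gradient is at most $(mB)^C$ on $\|w\|\le1$. With $N_c$ fresh points per step, Hoeffding's inequality and a union bound give $\zeta\le(mB)^C\sqrt{\log(mT/\delta)/N_c}$ for $T$ steps, with probability $1-\delta$. Polynomially many points therefore suffice.

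## 5 WHY DOES MUON REACH THE SOLUTION?

A loss with minimum value zero is star-convex if $\langle\nabla L(u),u-u^*\rangle\ge L(u)$, so that moving toward the solution always helps. This can fail for a nonlinear equation. The next theorem shows that moving toward one of finitely many fixed functions always helps.

**Theorem 3** (Finitely Many Star Centers). *Consider an admissible problem and a sublevel set $S=\{L\le L_0\}$. There is a finite set $\mathcal P$ of trigonometric polynomials such that each $u\in S$ has a $p\in\mathcal P$ with*
$$\big\|D\mathcal R(u)(u-u^*-\iota p)-\mathcal R(u)\big\|\le\tfrac14\|\mathcal R(u)\|.\tag{3}$$
*In particular $\langle\nabla L(u),u-u^*-\iota p\rangle\ge\frac32L(u)$. Under (A1)–(A3), the solution $u^*$ exists and is unique, and $\|u-u^*\|_E\le C_{L_0}\|\mathcal R(u)\|$ on $S$.*

The reason is that the leading operator cancels in the endpoint of a Newton step. The Newton directions do not form a compact set, but their endpoints do. The set $\mathcal P$ is independent of the width and of the target accuracy, so one spectral-norm ball can approximate all the centers. Muon with weight decay performs a linear minimization over that ball. It therefore makes progress comparable to a step toward the best center, without knowing any of them.

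**Why the Spectral Norm?** Theorem 1 uses only rank-one comparison matrices, so it does not distinguish spectral from Frobenius geometry. Theorem 2 uses matrices of high rank, and there the distinction is real.

**Theorem 4** (Lower Bounds). *Let $s>2$ be a non-integer and let $v=\sum_{j\ge0}2^{-js}\cos(2^jx_1)\in C^s(\mathbb T^n)$. Consider $L(u)=\frac12\|(1-\Delta)(u-v)\|_{L^2}^2$ and a gated network with $a>n/2$ and arbitrary $U,V$.*

*(a) We have $L\ge c\,m^{-2(s-2)/n}$.*

*(b) If $s<a$ and $\|U\|_F,\|V\|_F\le\rho$ with $\rho\ge1$, then $L\ge c\,\rho^{-4(s-2)/(a-s)}$ at every width.*

Take $2<s<1+n/2$ and $a$ as in Theorem 2. An optimizer whose steps have Frobenius norm $O(1)$ has $\rho=O(T)$, so its loss is at least $cT^{-8(s-2)/(n+2-2s)}$. This covers clipped gradient descent with bounded steps, and sign or Adam updates with entries $O(1/m)$. The exponent tends to zero as $s\downarrow2$ or $n\to\infty$, while Muon attains $T^{-1}$ at sufficient width.

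## 6 CONCLUSION

For two Fourier-feature architectures, Muon solves admissible nonlinear equations at a rate that does not deteriorate with width. The proof combines a finite set of star centers with width-independent approximation in a spectral-norm ball. Two cases remain open here: deep tanh networks at width-independent hidden learning rates, and the nonlinear equations with only an $L^2$ penalty on the initial condition. We also do not claim that the exponent in $T$ is optimal.

## REFERENCES

[USL] Anonymous. Unveiling scaling laws of PINNs under non-Euclidean geometry. Manuscript.

A. Ambrosetti, G. Prodi. *A Primer of Nonlinear Analysis*. Cambridge, 1993.

S. Arora et al. On exact computation with an infinitely wide neural net. NeurIPS, 2019.

A. Bonfanti, G. Bruno, C. Cipriani. The challenges of the nonlinear regime for physics-informed neural networks. NeurIPS, 2024.

L. Chen, J. Li, Q. Liu. Muon optimizes under spectral norm constraints. Preprint, 2025.

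L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

T. De Ryck, A. Jagtap, S. Mishra. Error estimates for physics-informed neural networks approximating the Navier–Stokes equations. *IMA J. Numer. Anal.*, 2024.

Y. Gao, Y. Gu, M. Ng. Gradient descent finds the global optima of two-layer physics-informed neural networks. ICML, 2023.

M. Jaggi. Revisiting Frank–Wolfe. ICML, 2013.

S. Janson, J. Peetre. Paracommutators: boundedness and Schatten–von Neumann properties. *Trans. AMS*, 1988.

D. Jiang, J. Sirignano, S. Cohen. Global convergence of deep Galerkin and PINNs methods for solving partial differential equations. Preprint, 2023.

K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. 2024.

D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. Preprint, 2025.

J. Lemoine, A. Münch. A fully space-time least-squares method for the unsteady Navier–Stokes system. *J. Math. Fluid Mech.*, 2021.

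B. Li et al. Muon in associative memory learning. arXiv:2602.05725, 2026.

C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models. NeurIPS, 2020.

Y. Lu et al. Machine learning for elliptic PDEs. ICLR, 2022.

Z. Lyu. Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs. arXiv:2610.04357, 2026.

S. Na, H. Yang. Curse of dimensionality in neural network optimization. arXiv:2502.05360, 2025.

V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.

T. Pethick et al. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.

M. Raissi, P. Perdikaris, G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.*, 2019.

K. Riedl, J. Sirignano, K. Spiliopoulos. Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit. arXiv:2611.34452, 2026.

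A. Roy, S. Chakraborty. Training-loss guarantees for Muon with finite-step Newton–Schulz orthogonalization. arXiv:2610.03306, 2026.

N. Shazeer. GLU variants improve Transformer. Preprint, 2020.

J. Simon. Compact sets in the space $L^p(0,T;B)$. *Ann. Mat. Pura Appl.*, 1987.

M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. NeurIPS, 2020.

H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins. arXiv:2611.41906, 2026.

R. Temam. *Navier–Stokes Equations and Nonlinear Functional Analysis*. SIAM, 1995.

S. Wojtowytsch, W. E. Can shallow neural networks beat the curse of dimensionality? *IEEE Trans. Artif. Intell.*, 2020.

R. Xu, J. Li, Y. Lu. On the width scaling of neural optimizers under matrix operator norms I. arXiv:2603.09952, 2026.

# A PROOF OF THE THEOREMS

## A.1 FINITELY MANY STAR CENTERS

**Proof of Theorem 3.** In the affine case take $\mathcal P=\{0\}$. Now assume (A1)–(A3).

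Each $D\mathcal R(u)$ is an injective compact perturbation of an isomorphism, hence invertible. The map $\mathcal R$ is also proper. Indeed, if $\mathcal R(u_i)$ converges, then $u_i$ is bounded. Along a subsequence $\mathcal Ku_i$ converges, and then so do $\mathcal Au_i$ and $u_i$. By the Hadamard–Caccioppoli theorem, a proper local homeomorphism between Banach spaces is a global homeomorphism (Ambrosetti & Prodi, 1993, Chapter 3). So there is a unique zero $u^*$.

On bounded sets, $\mathcal K$ is continuous from the weak topology to the norm topology. Thus $S$ is weakly compact and $\|\mathcal R\|$ is weakly lower semicontinuous on it. The maps $u\mapsto D\mathcal R(u)^{\pm1}$ are weak-to-norm continuous on $S$, so both are bounded by some $\Lambda$. Define
$$Q(u):=D\mathcal R(u)(u-u^*)-\mathcal R(u)=D\mathcal N(\mathcal Ku)\mathcal K(u-u^*)-\mathcal N(\mathcal Ku)+\mathcal N(\mathcal Ku^*).$$
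The operator $\mathcal A$ has cancelled. Hence $Q$ is weak-to-norm continuous on $S$, and $\|Q(u)\|=o(\|\mathcal K(u-u^*)\|)$. Also
$$\|u-u^*\|_E\le\Lambda\big(\|\mathcal R(u)\|+\|Q(u)\|\big).\tag{4}$$

Choose $r_0>0$ so that $\|\mathcal K(u-u^*)\|<r_0$ implies $\|Q(u)\|\le\|u-u^*\|_E/(5\Lambda)$. For such $u\in S$, (4) gives $\|Q(u)\|\le\frac14\|\mathcal R(u)\|$. This is (3) with $p=0$, and it also gives $\|u-u^*\|_E\le\frac54\Lambda\|\mathcal R(u)\|$.

The remaining set $S'\subset S$ is weakly compact and excludes $u^*$, so $\|\mathcal R\|\ge c_0>0$ on it. Since $S'$ is bounded, the stability estimate holds there too. The set $\{D\mathcal R(u)^{-1}Q(u):u\in S'\}$ is norm compact in $E$. Cover it by finitely many balls of radius $c_0/(4\Lambda)$ centered at points $\iota p$, with $p$ a trigonometric polynomial. For the appropriate $p$,
$$\|Q(u)-D\mathcal R(u)\iota p\|\le c_0/4\le\tfrac14\|\mathcal R(u)\|,$$
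which is (3). Pairing with $\mathcal R(u)$ gives the gradient inequality. ∎

## A.2 ADMISSIBILITY OF THE EXAMPLES

**Proof of Proposition 1.** The affine examples follow from the trace theorem. For the others, let
$$E=L^2(0,1;H^2)\cap H^1(0,1;L^2),$$
with the stated constraints. For Navier–Stokes, add a factor consisting of the $L^2$ spatial gradient fields. By maximal $L^2$ regularity for the heat equation, and the Helmholtz decomposition where needed, the linear part of the residual is an isomorphism onto the constrained data space $L^2\times H^1$.

Finite sums of spatial eigenfunctions with smooth time coefficients are dense in $E$ and lie in the range of $\iota$. The map $\mathcal K$ will drop the pressure and embed $u$ into $Z$. Recall that $u\in C_tH^1_x$.

*Conditions (A1) and (A4).* For the first three examples take
$$Z=C_tL^5_x\cap L_t^2W_x^{1,4}\cap L^6_{t,x}.$$
Since $d\le3$, the embeddings into the first two spaces are compact by the Aubin–Lions–Simon lemma (Simon, 1987, Corollary 4). Interpolation bounds $u$ in $L_t^{10}H_x^{6/5}\subset L^{10}_{t,x}$. With compactness in $L^2$, this gives compactness in $L^6$.

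The cubic term is a continuous polynomial from $L^6$ to $L^2$. Each advective term has the form $\Psi'(u)\nabla u$, where $\Psi''$ and $\Psi'''$ are bounded. The map $u\mapsto\Psi'(u)$ is $C^1$ from $C_tL^5_x$ to $C_tL^4_x$, because
$$\|\Psi''(u)-\Psi''(\tilde u)\|_{L^{20}}\le C\|u-\tilde u\|_{L^5}^{1/4}.$$
Multiplying by $\nabla u\in L^2_tL^4_x$ proves (A1).

Second derivatives in directions $y,y'\in E$ consist of terms $uyy'$, $\Psi'''(u)yy'\nabla u$, $\Psi''(u)y\nabla y'$ and $\Psi''(u)y'\nabla y$. All are controlled in $L^2$ by the embedding into $L^\infty_tL^6_x\cap L^2_tW_x^{1,6}$. This proves (A4).

For general semilinear diffusion take $Z=L^r_tW_x^{1,r}$ with $2<r<2+4/d$. The embedding is bounded at $r=2+4/d$ and compact at $r=2$, hence compact in between. A superposition operator with a bounded Lipschitz derivative is $C^1$ from $L^r$ to $L^2$. Condition (A4) follows from $H^q(\mathbb T^n)\subset W^{1,4}$.

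*Condition (A2).* In every example, $\|N'(u)y\|_{L^2_x}\le\alpha(t)\|y\|_{H^1_x}$ with
$$\alpha=C\big(1+\|u\|_{H^2_x}+\|u\|_{H^1_x}^2\big)\in L^2(0,1).$$
Test the homogeneous linearized equation with $y$. The pressure drops out, and $\frac d{dt}\|y\|_{L^2}^2\le C(1+\alpha^2)\|y\|_{L^2}^2$. Since $y(0)=0$, we get $y=0$. The pressure gradient then vanishes as well.

*Condition (A3).* A bound on $L$ means that $u$ solves the equation with a forcing $F$ bounded in $L^2$ and an initial value bounded in $H^1$. In every example,
$$\int N(u)\cdot u\ge-C(1+\|u\|_{H^1})\|u\|_{L^2}.$$
Testing with $u$ therefore bounds $u$ in $L^\infty_tL^2_x\cap L^2_tH^1_x$.

Next test with $-\Delta u$. For two-dimensional Navier–Stokes, $\int_{\mathbb T^2}(u\cdot\nabla u)\cdot\Delta u=0$ (Temam, 1995). For Allen–Cahn, $-\int u^3\Delta u\ge0$. Every other part of $N(u)$ has $L^2_x$ norm at most $C(1+\|u\|_{H^1}^2)$. Hence
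$$\tfrac d{dt}\|\nabla u\|_{L^2}^2+\nu\|\Delta u\|_{L^2}^2\le C\|F\|_{L^2}^2+C(1+\|u\|_{H^1}^2)^2 .$$
Since $\int_0^1\|u\|_{H^1}^2\,dt$ is bounded, Gronwall's lemma bounds $u$ in $L^\infty_tH^1_x\cap L^2_tH^2_x$. Then $N(u)$ is bounded in $L^2$, and applying $\mathcal A^{-1}$ proves (A3). ∎

## A.3 GLOBAL DESCENT

Fix $\mathcal P$ from Theorem 3 with $L_0=L(0)+1$.

**Lemma 1.** *Let $B,R\ge1$ and $g_0=0$. Suppose that, for $\|w\|\le R$:*

- *(N1) the first two derivatives of $w\mapsto g_w\in H^q$ have norm at most $C_1B$;*
- *(N2) for each $p\in\mathcal P$ there is $w'$ with $\|w'\|\le\frac12$ and $\|\iota(g_w+Dg_w[w'-w]-p)-u^*\|_E\le\varepsilon$.*

*There is $C_2$, depending only on $C_1$, $\beta$ and the problem, such that the following hold when $\varepsilon^2+\zeta\le1/(2C_2)$.*

*(a) If $t_0\ge2C_2B^2$, Algorithm 1 satisfies*
$$\mathcal L(w^{(t)})\le C_2(\varepsilon^2+\zeta)+\frac{t_0L(0)+C_2B^2}{t+t_0}.\tag{5}$$

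*(b) If $\zeta=0$, $R\ge T^{1/3}$ and $T\ge C_B$, the iteration in Theorem 1(b) satisfies $\mathcal L(w^{(T)})\le C_2\varepsilon^2+C_BT^{-1/3}$.*

*In both cases all iterates have loss at most $L_0$.*

*Proof.* Let $\|w\|\le R$ and $\mathcal L(w)\le L_0$, and put $u=\iota g_w$. Choose $p$ from (3) and $w'$ from (N2). Then
$$\langle\nabla\mathcal L(w),w-w'\rangle\ge\tfrac34\|\mathcal R(u)\|^2-C\varepsilon\|\mathcal R(u)\|\ge\mathcal L(w)-C\varepsilon^2 .$$
Since $\|w'\|\le\frac12$, it follows that
$$\langle\nabla\mathcal L(w),w\rangle+\tfrac12\|\nabla\mathcal L(w)\|_*\ge\mathcal L(w)-C\varepsilon^2.\tag{6}$$

The gradient is the product of $\mathcal R(u)$, $D\mathcal R(u)\iota$ and $Dg_w$, whose norms are at most $C$, $C$ and $CB$. Let $\tilde w$ lie in the ball with $C_1B\|\tilde w-w\|\le1$. By (N1) and (A4), each factor changes by at most $CB\|\tilde w-w\|$. Thus
$$\|\nabla\mathcal L(w)\|_*\le CB,\qquad\|\nabla\mathcal L(\tilde w)-\nabla\mathcal L(w)\|_*\le CB^2\|\tilde w-w\|.\tag{7}$$

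(a) The iterates stay in the unit ball, and step $t$ has norm at most $2\gamma_t$. For large $C_2$ this is small enough for (7). Write $\mathcal L_t=\mathcal L(w^{(t)})$ and $\nabla_t=\nabla\mathcal L(w^{(t)})$. Assume inductively that $\mathcal L_i\le L_0$ for $i\le t$. Unrolling the momentum and using $\gamma_i\le(1+t-i)\gamma_t$ gives
$$d_t:=\|\tilde G_t-\nabla_t\|_*\le\zeta+CB\beta^t+CB^2\sum_{i<t}\beta^{t-i}\gamma_i\le\zeta+CB\beta^t+CB^2\gamma_t .$$
Line 3 implies $\langle\nabla_t,O_t\rangle\ge\frac12\|\nabla_t\|_*-\frac32d_t$. By (7) and then (6),
$$\mathcal L_{t+1}\le\mathcal L_t-\gamma_t\langle\nabla_t,w^{(t)}+O_t\rangle+CB^2\gamma_t^2\le(1-\gamma_t)\mathcal L_t+\gamma_t\omega+C\gamma_t(B\beta^t+B^2\gamma_t),$$
where $\omega=C(\varepsilon^2+\zeta)$. With $\bar t=t+t_0$, this becomes
$$\bar t(\bar t-1)(\mathcal L_{t+1}-\omega)\le(\bar t-1)(\bar t-2)(\mathcal L_t-\omega)+C(\bar tB\beta^t+B^2).$$
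The last terms sum to at most $CB^2(\bar t+1)$, with $C$ independent of $t_0$. Telescoping gives (5) at time $t+1$. Its right side is at most $L(0)+1$, which closes the induction.

(b) Put $\eta=T^{-2/3}$ and $e_t=\mathcal L_t-C_2\varepsilon^2$, and argue by the same induction. Since $\|w^{(t)}\|\le\eta t\le R$, (6) gives $\|\nabla_t\|_*\ge e_t/(1+\eta(t+1))$. Now $d_t\le C_B(\beta^t+\eta)$, and the exact sign gives $\langle\nabla_t,O_t\rangle\ge\|\nabla_t\|_*-2d_t$. Therefore
$$(1+\eta(t+1))e_{t+1}\le(1+\eta t)e_t+C_B\eta\,(1+\eta(t+1))(\beta^t+\eta).$$
Summing yields
$$e_t\le\frac{L(0)+C_B\eta}{1+\eta t}+C_B\eta^2t .$$
For large $T$ this keeps $\mathcal L_t\le L_0$ for all $t\le T$. At $t=T$ it proves the claim. ∎

## A.4 TANH NETWORKS

Write $\mathcal G(\Xi)=F_{W^0+m^{-1/2}\Xi}-F_{W^0}$, so that $g_w=\mathcal G(Bw)$. Derivatives of $\mathcal G$ are measured from $\|\cdot\|$ to $H^q$.

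**Lemma 2.** *Let $a>q+n/2$ and $\vartheta,\delta>0$. There are $k_0,C$ such that, for $m\ge C$, with probability at least $1-\delta$:*

1. *$\|D\mathcal G(0)\|\le C$.*
2. *$\|D^2\mathcal G(\Xi)\|\le C(1+\|\Xi\|)^{k_0}m^{\vartheta-1/2}$ for all $\Xi$.*
3. *Each $p\in H^a$ has a $\Xi'$ with $\|\Xi'\|\le C\|p\|_{H^a}$ and $\|D\mathcal G(0)\Xi'-p\|_{H^q}\le Cm^{\vartheta-1/2}\|p\|_{H^a}$.*

*Proof.* Write $\sigma=\tanh$. At a fixed $x$, define for vector-valued $f$ and $r\in\{2,\infty\}$
$$|f|_r=\sum_{|\mu|\le q}\|\partial^\mu f(x)\|_r/\mu! ,$$
where $|\mu|$ is the order of the multi-index. The Leibniz and chain rules give
$$|Wf|_2\le\|W\||f|_2,\qquad|f\odot f'|_r\le|f|_\infty|f'|_r,\qquad|\sigma^{(j)}(f)|_\infty\le C(1+|f|_\infty)^q .$$
The backward signals are $b_{K+1}=1$, $y_\ell=W_{\ell+1}^\top b_{\ell+1}$ and $b_\ell=\sigma'(z_\ell)\odot y_\ell$. They satisfy
$$D\mathcal G[\xi]=m^{-1/2}\sum_{\ell=1}^{K+1}\langle b_\ell,\xi_\ell h_{\ell-1}\rangle.\tag{8}$$

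*Step 1: deterministic bounds.* Let $\Gamma(x,\Xi)$ be the maximum of $1$ and all the quantities $\|W_\ell\|$, $|z_\ell|_\infty$ and $\sqrt m|y_\ell|_\infty$. Since $a>q+n/2$, we have $|h_0|_2\le C\sqrt m$. Also $|h_\ell|_2/\sqrt m$ and $|b_\ell|_2$ are at most $C\Gamma^C$.

Let a dot denote differentiation in $\Xi$ along $\xi$, with $\|\xi\|\le1$. Then
$$\dot z_\ell=m^{-1/2}\xi_\ell h_{\ell-1}+W_\ell\dot h_{\ell-1},\qquad\dot h_\ell=\sigma'(z_\ell)\odot\dot z_\ell,$$
$$\dot y_\ell=m^{-1/2}\xi_{\ell+1}^\top b_{\ell+1}+W_{\ell+1}^\top\dot b_{\ell+1},\qquad\dot b_\ell=\sigma''(z_\ell)\odot y_\ell\odot\dot z_\ell+\sigma'(z_\ell)\odot\dot y_\ell .$$
Forward and then backward induction give
$$|\dot z_\ell|_2+|\dot h_\ell|_2\le C\Gamma^C,\qquad|\dot y_\ell|_2+|\dot b_\ell|_2\le Cm^{-1/2}\Gamma^C.\tag{9}$$

These bounds are triangular. The bound for $\dot z_\ell$ uses only the matrix norms and $|z_j|_\infty$ for $j<\ell$. The bound for $\dot y_\ell$ uses only the matrix norms, the $|z_j|_\infty$, and $\sqrt m|y_j|_\infty$ for $j>\ell$. Integrate along the segment from $0$ to $\Xi$ in this order, using $|\cdot|_\infty\le|\cdot|_2$. This gives
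$$\Gamma(x,\Xi)\le C\big((1+\|\Xi\|)\Gamma(x,0)\big)^C .$$
Differentiating (8) now shows, for some $k_0$ depending only on $K$ and $q$, that
$$\|D^2\mathcal G(\Xi)\|^2\le Cm^{-1}(1+\|\Xi\|)^{2k_0}\int\Gamma(x,0)^{2k_0}dx.\tag{10}$$

*Step 2: moments at initialization.* All moments of $\|W_\ell^0\|$ are bounded. Given the earlier layers, each coordinate of $\partial^\mu z_\ell(x)$ is centered Gaussian with variance $\|\partial^\mu h_{\ell-1}(x)\|_2^2/m$. By induction and Jensen's inequality, these coordinates and $|h_\ell|_2/\sqrt m$ have bounded moments of every order, uniformly in $x$ and $m$.

Put $D_\ell=\operatorname{diag}\sigma'(z_\ell)$. Then
$$y_\ell=W_{\ell+1}^\top D_{\ell+1}\cdots W_K^\top D_KW_{K+1}^\top .$$
Given $W_1,\dots,W_K$, each coordinate of $\sqrt m\,\partial^\mu y_\ell$ is centered Gaussian. Its standard deviation is at most a polynomial in the $\|W_j\|$ and $|z_j|_\infty$ with $j\le K$. A maximum over $m$ coordinates costs a factor $m^{1/r}$ in $L^r$, and $r$ is arbitrary. Hence $\mathbb E\,\Gamma(x,0)^r\le C_rm^{\vartheta}$ for every $r$. With (10) and Markov's inequality, this proves part 2.

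Next, $\partial^\mu b_\ell=PW_{K+1}^\top$. Here $P$ is a sum of boundedly many products of hidden matrices and at most $K$ diagonal matrices $\partial^{\mu_j}D_j$. By Hölder's inequality for Schatten norms, the Frobenius norm of one such product, divided by $\sqrt m$, is at most
$$\prod_j\|W_j\|\;\prod_j\Big(\frac1m\sum_i\big|\partial^{\mu_j}\sigma'(z_{j,i})\big|^{2K}\Big)^{1/(2K)}.$$
This has bounded moments. The conditional expectation of $\|PW_{K+1}^\top\|_2^4$ is at most $3\|P\|_F^4/m^2$, so $\mathbb E|b_\ell|_2^4\le C$. By (8),
$$\mathbb E\|D\mathcal G(0)\|^2\le\frac Cm\sum_\ell\int\mathbb E\big[|b_\ell|_2^2|h_{\ell-1}|_2^2\big]\,dx\le C .$$
Markov's inequality proves part 1.

*Step 3: a nearly constant backward feature.* At initialization put $\bar b=\int b_1(x)\,dx$ and $\chi(x)=\langle b_1(x),\bar b\rangle$. Translations act orthogonally on $\phi$, and the law of $W_1^0$ is orthogonally invariant. Thus $b_1$ is a stationary random field, and $\bar\chi=\mathbb E\chi(x)$ does not depend on $x$.

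The entries of $\sqrt mW^0$ are standard Gaussians, and moving them by $\xi$ is the same as moving $\Xi$ by $\xi$. A direction of unit Frobenius norm has $\|\xi\|\le1$. By (9), the Euclidean gradient of $\partial^\mu\chi(x)$ in these variables therefore has norm at most
$$Cm^{-1/2}\,\Gamma(x,0)^C\int\Gamma(x',0)^Cdx' .$$
The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|_2^2$ gives
$$\mathbb E\|\chi-\bar\chi\|_{H^q}^2\le Cm^{2\vartheta-1}.\tag{11}$$

We show that $\bar\chi\ge c$ by the usual Gaussian conditioning argument (for example, Arora et al., 2019). Fix $x,x'$ and let $J=D_KW_K\cdots W_2D_1$. Then
$$\mathbb E\langle b_1(x),b_1(x')\rangle=m^{-1}\mathbb E\operatorname{tr}J(x)^\top J(x').$$
Let $\Pi_\ell$ project onto the span of $h_{\ell-1}(x)$ and $h_{\ell-1}(x')$. With independent copies $W'_\ell$, set $\tilde W_\ell=W_\ell(I-\Pi_\ell)+W_\ell'\Pi_\ell$. Given the earlier layers, $\tilde W_\ell$ has the original Gaussian law and is independent of $W_\ell\Pi_\ell$. So the $\tilde W_\ell$ are independent of one another and of all preactivations at $x$ and $x'$.

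Replace $W_\ell$ by $\tilde W_\ell$ in the trace, keeping the $D_\ell$. This changes the product by a matrix of rank at most $4K$ and bounded expected norm. Since $\mathbb E\,\tilde W^\top A\tilde W=(\operatorname{tr}A/m)I$ for fixed $A$, we obtain
$$\mathbb E\langle b_1(x),b_1(x')\rangle=\mathbb E\prod_{\ell=1}^K\frac{\operatorname{tr}D_\ell(x)D_\ell(x')}m+O(m^{-1}).$$
Each factor is positive. Its conditional mean given the earlier layers is at least $c$, because $\sigma'>0$ and the preactivations are conditionally centered Gaussians of bounded variance. Integrating over $x'$ gives $\bar\chi\ge c$ for large $m$.

*Step 4: approximation.* Let $\hat p=(\langle k\rangle^a\langle p,e_k\rangle)_{|k|\le\kappa}$, and let $p_\kappa=\langle\hat p,\phi\rangle$ be the Fourier truncation of $p$. Take $\Xi_1'=\bar b\,\hat p^\top/\bar\chi$ and let the other blocks vanish. By (8),
$$D\mathcal G(0)\Xi'=(\chi/\bar\chi)\,p_\kappa .$$
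We have $\|\hat p\|_2\le\|p\|_{H^a}$. Since $a>q+n/2$, also $\|p_\kappa\|_{C^q}\le C\|p\|_{H^a}$ and $\|p-p_\kappa\|_{H^q}\le Cm^{-1/2}\|p\|_{H^a}$. Part 3 follows from (11), the bound $\mathbb E\|\bar b\|_2^2\le C$ and Markov's inequality. A union bound combines the three parts. ∎

**Proof of Theorem 1.** Use Lemma 2 with $\vartheta=(1-\tau)/4$. Take $R=1$ for (a) and $R=T^{1/3}$ for (b). The width assumptions ensure that $(BR)^{k_0+2}\le m^\vartheta$. Part 2 then gives $R^2\|D^2g_w\|\le Cm^{-\tau/2}$ on $\|w\|\le R$. Together with part 1, this proves (N1).

For $p\in\mathcal P$, apply part 3 to $v+p$ and put $w'=\Xi'/B$. Since $\mathcal P$ is a fixed finite set, (2) gives $\|w'\|\le\frac12$ and $\|Dg_0w'-v-p\|_{H^q}\le Cm^{-\tau/2}$. Taylor's theorem gives
$$\|g_w+Dg_w[w'-w]-Dg_0w'\|_{H^q}\le Cm^{-\tau/2}.$$
So (N2) holds with $\varepsilon=\|\iota v-u^*\|_E+Cm^{-\tau/2}$. For large $C_0$, Lemma 1 proves both parts. ∎

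## A.5 GATED NETWORKS

Write $g^X=\phi^\top X\phi$.

**Lemma 3.** *Let $a>n/2$.*

1. *If $a\ge q$ and $2a-n>q$, then $\|g^X\|_{H^q}\le C\|X\|$.*
2. *$\|g^X\|_{H^a}\le C\|X\|_F$.*
3. *If $s>2a-n>q$ and $\kappa\ge3$, each $p\in C^s$ has an $X$ with $\|X\|\le C\|p\|_{C^s}$ and $\|g^X-p\|_{H^q}\le Cm^{-(s-q)/n}\|p\|_{C^s}$.*

*Proof.* The terms of $g^X$ with $|l|\ge|k|$ sum to $\sum_k\langle k\rangle^{-a}e_kf_k$, where
$$f_k=\sum_{|l|\ge|k|}X_{kl}\langle l\rangle^{-a}e_l .$$
Shifting such a frequency $l$ by $\pm k$ at most doubles $\langle l\rangle$. So for $0\le r\le a$,
$$\Big\|\sum_k\langle k\rangle^{-a}e_kf_k\Big\|_{H^r}\le C\sum_k\langle k\rangle^{r-2a}\|X_{k,\cdot}\|_2 .$$
The other terms obey the same bound with columns in place of rows. For part 1, take $r=q$ and bound each row and column by $\|X\|$. For part 2, take $r=a$ and use Cauchy–Schwarz.

For part 3, let $S_jp$ be the de la Vallée Poussin means, of degree at most $2^{j+1}$ in each variable. Jackson's theorem gives $\|p-S_jp\|_\infty\le C2^{-js}\|p\|_{C^s}$. Put $p_0=S_0p$ and $p_j=S_jp-S_{j-1}p$, so that $\|p_j\|_\infty\le C2^{-js}\|p\|_{C^s}$.

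Let $I_j=\{k:|k|\le2^j\}$. Since $e_k^2+e_{-k}^2=2$,
$$p_j=\frac1{|I_j|}\sum_{k\in I_j}e_k\cdot(p_je_k).$$
If $3\cdot2^j\le\kappa$, it follows that $p_j=g^{X_j}$, where
$$(X_j)_{kl}=\frac{\langle k\rangle^a\langle l\rangle^a}{|I_j|}\int p_je_ke_l\qquad(k\in I_j,\ |l|\le3\cdot2^j)$$
and all other entries vanish. The matrix of integrals is a compression of multiplication by $p_j$, so its spectral norm is at most $\|p_j\|_\infty$. Hence
$$\|X_j\|\le C2^{j(2a-n-s)}\|p\|_{C^s}.$$
Let $X$ be the sum over all such $j$. The series of norms is geometric, so $\|X\|\le C\|p\|_{C^s}$. The omitted $p_j$ have total $H^q$ norm at most $C\kappa^{q-s}\|p\|_{C^s}$, and $\kappa\asymp m^{1/n}$. ∎

**Proof of Theorem 2.** Part 1 of Lemma 3 gives (N1) on the unit ball. For $p\in\mathcal P$, let $X$ be given by part 3 for $v+p$. By (2), $\|X\|\le B/5$. Given $\|U\|\le1/5$ and $\|V\|\le B$, define $w'$ through
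$$U'=0,\qquad V'=(I+U)^{-\top}(X+U^\top V).$$
Then $\|V'\|\le\frac54(\frac B5+\frac B5)=\frac B2$, so $\|w'\|\le\frac12$. Moreover,
$$g_w+Dg_w[w'-w]=\phi^\top\big[(I+U)^\top V'-U^\top V\big]\phi=g^X .$$
So (N2) holds with $\varepsilon=\|\iota v-u^*\|_E+CBm^{-(s-q)/n}$. This is small for large $C_0$, and Lemma 1(a) completes the proof. ∎

**Proof of Theorem 4.** If the coefficient of $\cos(2^jx_1)$ in the network output is at most $2^{-js}/2$ in absolute value, Parseval's identity gives $L\ge c2^{-2j(s-2)}$.

For (a), the output has degree at most $2\kappa$. Take the least $j$ with $2^j>2\kappa$.

For (b), we have $\|(I+U)^\top V\|_F\le2\rho^2$. By part 2 of Lemma 3, the coefficient is at most $C\rho^22^{-ja}$. Take the least $j\ge0$ for which this is at most $2^{-js}/2$. Then $2^j\le C\rho^{2/(a-s)}$, which gives the claim. ∎
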